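# The Exact Sample Complexity of Maximum Coverage from Uniform Structured Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In *optimization from structured samples* (OPSS), an algorithm sees random sets of left nodes of an unknown bipartite graph, together with the right nodes they cover. It must then choose $k$ of the $n$ left nodes with large coverage. Chen, Sun, Zhang and Zhang (2020) obtained ratio $1-\epsilon$ from uniform samples of size $k$, using a number of samples exponential in $1/\epsilon$. We determine how far this can be improved. For $n^{\Omega(1)}\le k\le n^{1-\Omega(1)}$, the number of uniform samples of size $r=\Theta(k)$ that is necessary and sufficient for a constant ratio $\alpha$ is

$$(1+o(1))\,\frac{z}{H(e^{-zr/k})}\cdot\frac nk\ln k,\qquad z=\frac1{1-\alpha}\ln\frac1{1-\alpha},$$

where $H$ is the binary entropy and running time is unrestricted. In particular, samples of size $k$ force a factor $(1/\epsilon)^{1/\epsilon}$. With polynomially many such samples, the best ratio is $1-\Theta(\log\log n/\log n)$. We also show that polynomially many samples give a constant ratio exactly when $r=O(k\log n)$, which closes a gap between $O(k)$ and $\omega(k\log^2n)$.

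## 1 Introduction

The maximum coverage problem asks for $k$ sets, out of $n$ given sets, whose union is as large as possible. When the sets are known only through past observations, the quality of a solution depends on what was recorded and on how many records there are. Balkanski et al. (2017) showed that if each record contains a collection of sets and only the size of its union, then polynomially many records give no constant approximation.

Chen et al. (2020) introduced OPSS, in which a record contains the union itself. They obtained constant approximations for a broad class of sample distributions. Their strongest guarantee is for uniformly random collections of $k$ sets. If the universe has $m$ elements, they achieve ratio $1-\epsilon$ with confidence $1-\delta$ from

$$\frac{2n}{k}\Big(\frac{2m}{\epsilon}\Big)^{8/\epsilon}\ln\frac{2mn}{\delta}$$

samples. For uniformly random collections of $r$ sets, they proved that a constant ratio is possible if $r=O(k)$ and impossible if $r=\omega(k\log^2n)$.

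These results leave open whether the exponential dependence on $1/\epsilon$ is needed, whether $m$ matters, and how large a sample can be before it becomes useless. We answer all three questions by finding the best ratio as a function of the number and the size of the samples.

### 1.1 Model

Let $G=(L,R,E)$ be a bipartite graph with $|L|=n$ and $E\neq\emptyset$. Write $N_G(S)$ for the neighborhood of $S$. The coverage function is $f_G(S)=|N_G(S)|$, and $\mathrm{OPT}=\max_{S\subseteq L,\,|S|\le k}f_G(S)$.

**Definition 1 (Optimal OPSS ratio).** Let $\mathcal D$ be a distribution on $2^L$. An algorithm receives $L,R,k$ and $\{S_i,N_G(S_i)\}_{i=1}^t$, with the $S_i$ drawn independently from $\mathcal D$. It returns $T\subseteq L$ with $|T|\le k$. Define

$$\rho(\mathcal D,t)=\sup_{\text{algorithms}}\ \inf_G\ \frac{\mathbf E[f_G(T)]}{\mathrm{OPT}},$$

where the expectation is over the samples and the algorithm's randomness.

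As in Chen et al. (2020), running time is not restricted. Their definition asks for expected ratio $\alpha$ with probability $1-\delta$ over the samples. This implies $\rho\ge(1-\delta)\alpha$, so our hardness results apply to it. Our algorithms also meet their definition with $\delta=o(1)$. Extra samples can be ignored, so $\rho$ is nondecreasing in $t$.

We write $\mathcal D_r$ for the uniform distribution on $r$-subsets of $L$.

### 1.2 Our Results

Throughout, $k,r,t$ are functions of $n$, asymptotics are for $n\to\infty$, and the following holds.

**Assumption 1.** For some constant $\gamma>0$, we have $n^\gamma\le k\le n^{1-\gamma}$ and $\gamma k\le r\le n^{1-\gamma}$.

Let $H(q)=-q\ln q-(1-q)\ln(1-q)$. For $z>0$, define $\alpha(z)\in(0,1)$ and $t^*(z)$ by

$$\alpha(z)=1-e^{-z(1-\alpha(z))},\qquad t^*(z)=\frac{z}{H(e^{-zr/k})}\cdot\frac nk\ln k .$$

The first equation says $z=\frac1{1-\alpha}\ln\frac1{1-\alpha}$, so $\alpha(z)$ increases continuously from $0$ to $1$.

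**Theorem 1.** *Let $z>0$ be a constant.*

*(a) If $t\le t^*(z)$, then $\rho(\mathcal D_r,t)\le\alpha(z)+o(1)$.*

*(b) If $t\ge t^*(z)$, then $\rho(\mathcal D_r,t)\ge\alpha(z)-o(1)$.*

For $r=\Theta(k)$, this determines the sample complexity of every constant ratio up to a factor $1+o(1)$. For $r=k$, some values are as follows.

| Ratio | $1/2$ | $1-1/e$ | $3/4$ | $9/10$ | $1-\epsilon$, as $\epsilon\to0$ |
|---|---|---|---|---|---|
| Samples, in units of $\frac nk\ln k$ | $2.47$ | $11.2$ | $217$ | $9.6\cdot10^9$ | $\sim(1/\epsilon)^{1/\epsilon}$ |

Thus the dependence on $|R|$ in the earlier bound can be removed, but the exponential dependence on $1/\epsilon$ cannot. The formula also identifies the best sample size, $r=(k\ln2)/z$. At that size, the factor $(1/\epsilon)^{1/\epsilon}$ drops to $\frac1\epsilon\log_2\frac1\epsilon$.

All our hardness results are unconditional and use graphs with $|R|\le n$. They therefore also apply when the number of samples may be polynomial in $|R|$.

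Theorem 1 concerns constant $\epsilon$, so it leaves room for a bound such as $n^2/\epsilon^2$. The next theorem, applied with $\epsilon=\delta=1/\ln n$, rules out every bound polynomial in $n$, $|R|$, $1/\epsilon$ and $1/\delta$.

**Theorem 2.** *If $n\le t\le n^{b}$ for a constant $b$, then $\rho(\mathcal D_k,t)=1-\Theta(\log\log n/\log n)$.*

Next, we locate the sample size at which optimization becomes impossible.

**Theorem 3.** *If $r=O(k\log n)$, polynomially many samples from $\mathcal D_r$ achieve any given constant ratio below $1$. If $r=\omega(k\log n)$, they achieve only ratio $o(1)$. More precisely, if $k=n^{\kappa+o(1)}$, $r=(c+o(1))k\ln n$ and $t=n^{b+o(1)}$ for constants $\kappa$, $c>0$ and $b>1-\kappa$, then*

$$\rho(\mathcal D_r,t)\to\alpha\Big(\frac{b+\kappa-1}{c}\Big).$$

Finally, no other distribution improves the order $\frac nk\log k$.

**Theorem 4.** *For any distribution $\mathcal D$ on $2^L$, if $t=o(\frac nk\log k)$, then $\rho(\mathcal D,t)=o(1)$.*

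The proofs view each right node as an instance of group testing: a sample reveals whether it meets that node's neighborhood. With $t^*(z)$ samples, neighborhoods smaller than $zn/k$ can be recovered almost entirely. Larger ones can be hit by random choices, and dividing the budget between the two kinds gives $\alpha(z)$.

The main work is to show that nothing better is possible. Hardness of recovering each neighborhood is not enough by itself, since an optimizer needs only one neighbor of each right node and can combine evidence from many right nodes. We therefore plant a few left nodes, each responsible for $\Theta(\log n)$ right nodes. This number is large enough for the planted nodes to outperform every accidental solution, and small enough that the samples reveal only $o(\log n)$ bits per planted node.

### 1.3 Related Work

The closest work is Chen et al. (2020). The outline of our algorithm, a random set combined with an optimal set in a surrogate graph, is theirs. Zhang et al. (2021) extended their approach to influence maximization.

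Aldridge et al. (2019) survey group testing. The surrogate graph of Chen et al. corresponds to the classical COMP decoder described there. Scarlett and Cevher (2016) showed that approximate recovery is possible at the counting bound. Below that bound, random tests permit almost no recovery. This *all-or-nothing* phenomenon was proved by Truong et al. (2020) for very sparse sets, by Niles-Weed and Zadik (2021) for Bernoulli tests that are negative with probability at most $1/2$, and by Coja-Oghlan et al. (2022) for the constant-column design. McMorrow and Scarlett (2025) achieved approximate recovery without false positives at the counting bound, by refining a first estimate.

Lemmas 4, 7 and 10 below are versions of these group testing results. We prove them directly because we need tests of fixed size, every probability of a negative test, and a decoder that does not know the size of the hidden set. The reduction from group testing to optimization is Lemma 8.

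## 2 Concepts and Tools

Write $\mathbf S=(S_1,\dots,S_t)$. For $K\subseteq L$, the *outcome vector* $y(K)\in\{0,1\}^t$ has $i$-th entry $1$ if $S_i$ meets $K$. The input of an algorithm amounts to $\mathbf S$ and the vectors $y(N_G(v))$ for $v\in R$.

We use the standard Chernoff and Hoeffding bounds. If $X$ is binomial with $N$ trials and mean $\mu$, then for $0<\theta<1$ and $a>0$,

$$\Pr[X\le(1-\theta)\mu]\le e^{-\theta^2\mu/2},\quad \Pr[X\ge a]\le(e\mu/a)^a,\quad \Pr[|X-\mu|\ge a]\le2e^{-2a^2/N}.$$

For arbitrarily dependent binomials $X_1,\dots,X_s$ with $N$ trials each, the sub-Gaussian maximal inequality gives

$$\mathbf E\max_i(X_i-\mathbf EX_i)\le\sqrt{(N\ln s)/2}.\tag{1}$$

**Lemma 1.** *The probability that a uniform $a$-subset of an $N$-set misses a fixed $b$-subset is nondecreasing in $N$ and at most $e^{-ab/N}$. If $a+b<N$, it is at least $e^{-ab/(N-a-b)}$.*

*Proof.* The probability is zero if $a+b>N$, and otherwise equals $\prod_{i=0}^{a-1}(1-\frac b{N-i})$. Apply $e^{-u/(1-u)}\le1-u\le e^{-u}$ to each factor. ∎

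**Lemma 2.** *The function $g(x)=e^xH(e^{-x})/x$ decreases from $\infty$ to $1$ on $(0,\infty)$.*

*Proof.* Let $q=e^{-x}$ and $\psi(q)=-\ln(1-q)/q=\sum_{j\ge1}q^{j-1}/j$. Then $g(x)=1+\psi(q)/\psi(1-q)$, and $\psi$ increases from $1$ to $\infty$ on $(0,1)$. ∎

Hence $\Psi(x)=x/H(e^{-x})=e^x/g(x)$ is continuous and strictly increasing. We will use

$$t^*(z)=\Psi(zr/k)\,\frac nr\ln k,\qquad \frac{t^*(z')}{t^*(z)}\ge e^{(z'-z)r/k}\quad\text{for }z'>z.\tag{2}$$

The next lemma is a form of the Donsker–Varadhan inequality. Mutual information $I$ is measured in nats.

**Lemma 3.** *Let $X,X'$ be finitely valued random variables and let $b>1$. If $\mathbf E[b^{\phi(X,x')}]\le2^h$ for every fixed $x'$, then*

$$\mathbf E[\phi(X,X')]\le\frac{I(X;X')+h\ln2}{\ln b}.$$

*Proof.* Let $p$ denote the joint and marginal mass functions. By Jensen's inequality,

$$\mathbf E[\phi]\ln b-I(X;X')=\mathbf E\ln\frac{b^{\phi}\,p(X)p(X')}{p(X,X')}\le\ln\sum_{x,x'}p(x)p(x')b^{\phi(x,x')}\le h\ln2.\qquad∎$$

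The last tool counts the sets that have the same outcomes as a given set. Both parts of Theorem 1 use it.

**Lemma 4.** *Let $r=\Theta(k)$ and let $x,\beta,\xi>0$ be constants. Put $M=xn/r$ and $\Lambda=M\ln k$, and draw $t=(\beta+o(1))\Psi(x)\frac nr\ln k$ samples from $\mathcal D_r$. Fix $K\subseteq L$ with $|K|\le M$. Let $Z_\ell$ count the sets $K'\subseteq L$ with*

$$|K'|\le|K|,\qquad |K\setminus K'|=\ell,\qquad y(K')=y(K).$$

*For large $n$, uniformly in $K$, with probability at least $1-e^{-M}$ we have*

$$Z_\ell\le\exp\big((1-\beta)\ell\ln k+\xi\Lambda\big)\quad\text{for all }\ell.$$

*Proof.* Note that $tH(e^{-x})=(\beta+o(1))\Lambda$. For $C\subseteq K$, let $b(C)$ be the number of samples that miss $C$. By Lemma 1, $\mathbf E\,b(C)=(e^{-r|C|/n}+o(1))t$, uniformly in $C$.

Call $C$ *typical* if $|b(C)-\mathbf E\,b(C)|\le t(\ln k)^{-1/4}$. Let $\mathcal E$ be the event that every subset of $K$ is typical. Since $t=\Theta(M\ln k)$, it fails with probability at most $2^{M+1}e^{-2t/\sqrt{\ln k}}\le e^{-M}/2$.

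We have $Z_0=1$, so let $1\le\ell\le|K|$. Fix a candidate $K'=C\cup F$, where $C\subseteq K$, $|K\setminus C|=\ell$, $F\subseteq L\setminus K$ and $|F|\le\ell$. Condition on which samples miss $C$ and which miss $K$. The samples remain independent, and the conditioning determines whether $C$ and $K$ are typical.

Let $p=\Pr_{S\sim\mathcal D_r}[S\cap F=\emptyset\mid S\cap C=\emptyset]$. A sample conditioned to miss $K$ is a uniform $r$-subset of $L\setminus K\subseteq L\setminus C$. By Lemma 1, it misses $F$ with probability at most $p$. By averaging, a sample conditioned to miss $C$ and meet $K$ then meets $F$ with probability at most $1-p$. So the conditional probability that $y(K')=y(K)$ is at most

$$p^{b(K)}(1-p)^{b(C)-b(K)}\le\exp\Big(-b(C)\,H\Big(\frac{b(K)}{b(C)}\Big)\Big),$$

where the inequality follows by maximizing over $p$.

Suppose $C$ and $K$ are typical, and put $s=r\ell/n\le x$. Then $b(C)\ge(e^{s-x}-o(1))t$ and $b(K)/b(C)=e^{-s}+o(1)$. By the uniform continuity of $H$ and Lemma 2,

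$$b(C)H\Big(\frac{b(K)}{b(C)}\Big)\ge t\big(e^{-x}s\,g(s)-o(1)\big)\ge t\Big(\frac sxH(e^{-x})-o(1)\Big)=\beta\ell\ln k-o(\Lambda).$$

The number of candidates is at most $2^M(en/\ell)^\ell\le\exp(\ell\ln k+O(M))$, because $\ell\ln\frac{en}{k\ell}\le n/k$. Therefore

$$\mathbf E[Z_\ell\mathbf 1_{\mathcal E}]\le\exp\big((1-\beta)\ell\ln k+o(\Lambda)\big).$$

By Markov's inequality, the probability that $\mathcal E$ holds and the claim fails for some $\ell$ is at most $Me^{-\xi\Lambda+o(\Lambda)}\le e^{-M}/2$. ∎

## 3 Sample-Optimal Approximations for OPSS

In this section we reduce OPSS to a decoding problem for a single right node, and then give two decoders. All samples are drawn from $\mathcal D_r$.

### 3.1 From Decoding to Optimization

**Definition 2.** A *decoder* maps $(\mathbf S,y(K))$ to a subset of $L$ or to the symbol HEAVY. Given $z$, its answer is *sound* if it is a subset of $K$, or if it is HEAVY and $|K|\ge zn/k$. It is a *$(z,\delta)$-decoder* if the following hold for every fixed $K\subseteq L$.

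1. The answer is sound with probability at least $1-n^{-2}$, and is always sound when $K=\emptyset$.
2. For each $u\in K$, the probability that the answer is a set omitting $u$ is at most $\delta$.

> **Algorithm 1.** OPSS from a $(z,\delta)$-decoder
>
> 1. Run the decoder on $y(N_G(v))$ for each $v\in R$. Let $R_2$ be the set of nodes declared HEAVY, and let $R_1=R\setminus R_2$.
> 2. Form a graph $\tilde G$ on $(L,R_1)$ by joining each $v\in R_1$ to its decoded set.
> 3. Draw $T_1\sim\mathcal D_{k_1}$, where $k_1=\lceil(1-\alpha(z))k\rceil$.
> 4. Let $T_2$ maximize $f_{\tilde G}$ among sets of size $k-k_1$.
> 5. Return $T_1\cup T_2$.

**Lemma 5.** *Algorithm 1 has expected ratio at least $\alpha(z)-\delta-1/k-1/n$.*

*Proof.* Let $T^*$ be an optimal set of size $k$. For each $v\in N_G(T^*)$, fix a neighbor $u_v\in T^*$. Let $U$ be the set of right nodes with unsound answers. Let $V$ be the set of $v\in N_G(T^*)\cap R_1$ whose decoded set omits $u_v$. At most $n\cdot\mathrm{OPT}$ right nodes have a neighbor, so

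$$\mathbf E|U|\le\mathrm{OPT}/n,\qquad\mathbf E|V|\le\delta\cdot\mathrm{OPT}.$$

Fix the samples and put $a=(k-k_1)/k$, so that $\alpha(z)-1/k\le a\le\alpha(z)$. By Lemma 1, $T_1$ covers each node of $R_2\setminus U$ with probability at least $1-e^{-zk_1/k}\ge\alpha(z)\ge a$.

Comparing $T_2$ with a random $(k-k_1)$-subset of $T^*$ gives $f_{\tilde G}(T_2)\ge af_{\tilde G}(T^*)$. In $G$, the set $T_2$ covers at least $f_{\tilde G}(T_2)-|U\cap R_1|$ nodes of $R_1$. Hence

$$\mathbf E_{T_1}f_G(T_1\cup T_2)\ge a\big(|R_2|+f_{\tilde G}(T^*)\big)-|U|\ge a\cdot\mathrm{OPT}-|V|-|U|.$$

Taking expectations over the samples proves the lemma. ∎

When $\delta=o(1)$, Markov's inequality gives $|U|+|V|=o(\mathrm{OPT})$ with probability $1-o(1)$. This is the high-probability guarantee mentioned after Definition 1.

### 3.2 Two Decoders

The first decoder is essentially the surrogate of Chen et al., used only when enough samples miss $K$.

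**Lemma 6.** *Let $d=zn/k$, and suppose $r\le n/3$ and $d+r<n$. If $t\ge8\frac nr\,e^{dr/(n-d-r)}\ln n$, there is a polynomial-time $(z,n^{-4})$-decoder.*

*Proof.* Put $b_0=4\frac nr\ln n$. Answer HEAVY if fewer than $b_0$ samples miss $K$. Otherwise, return the nodes that occur in some sample but in no sample that misses $K$. For $K=\emptyset$, the answer is $\emptyset$.

If $|K|<d$, the expected number of samples missing $K$ is at least $2b_0$ by Lemma 1. So HEAVY has probability at most $e^{-b_0/4}\le n^{-3}$.

For any $K$, condition on which samples miss it, and suppose that at least $b_0$ do. These are independent uniform $r$-subsets of $L\setminus K$. A given $u\notin K$ avoids all of them with probability at most $(1-r/n)^{b_0}\le n^{-4}$. Thus the answer is unsound with probability at most $2n^{-3}$.

Finally, a returned set omits $u\in K$ only if $u$ occurs in no sample. This has probability at most $n^{-4}$. ∎

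When $r=\Theta(k)$, this bound loses a constant factor. The second decoder removes the loss.

**Lemma 7.** *Suppose $r/k\to c\in(0,\infty)$, and let $0<z_0<z$ be constants. If $t\ge t^*(z)$, then for large $n$ there is a $(z_0,o(1))$-decoder.*

We first deduce the positive part of Theorem 1, and prove Lemma 7 in Section 3.2.1.

*Proof of Theorem 1(b).* By passing to subsequences, we may assume $r/k\to c\in[\gamma,\infty]$. Fix $z_0<z$. If $c<\infty$, Lemma 7 gives a $(z_0,o(1))$-decoder.

If $c=\infty$, then (2), Lemma 2 and $\ln k\ge\gamma\ln n$ give

$$t^*(z)\ge(\gamma-o(1))\frac nr\,e^{zr/k}\ln n.$$

For large $n$ this exceeds the requirement $8\frac nr e^{(z_0+o(1))r/k}\ln n$ of Lemma 6, so again there is a $(z_0,o(1))$-decoder.

In both cases, Lemma 5 gives $\liminf\rho\ge\alpha(z_0)$. Let $z_0\uparrow z$. ∎

#### 3.2.1 Proof of Lemma 7

Choose constants $cz_0<x_0<x<cz$, and put $M=xn/r$. By (2), there is a constant $\nu>0$ such that, for large $n$, the samples contain two disjoint batches of sizes

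$$t_1=\Big\lceil(1+\nu)\Psi(x)\frac nr\ln k\Big\rceil,\qquad t_2=\Big\lceil\nu\,\Psi(x)\frac nr\ln k\Big\rceil .$$

Let $\tau=t_2r/n$, so $\tau=\Theta(\ln n)$. The decoder has three steps.

1. If fewer than $e^{-x_0}t_1$ samples of the first batch miss $K$, answer HEAVY.
2. Find a smallest set $K_0$ with the same outcomes as $K$ on the first batch.
3. For each $u\in L$, let $W_u$ count the samples of the second batch that contain $u$, miss $K_0\setminus\{u\}$, and meet $K$. Return $\{u:W_u\ge e^{-x}\tau/2\}$.

For $K=\emptyset$, the answer is $\emptyset$. By Lemma 1 and Hoeffding's bound, except with probability $e^{-\Omega(t_1)}$, Step 1 answers HEAVY if $|K|>M$ and does not if $|K|<z_0n/k$. Since $M>z_0n/k$ for large $n$, it remains to analyze the set in Step 3 when $|K|\le M$.

Let $\sigma>0$ be a small constant. Apply Lemma 4 to the first batch with $\beta=1+\nu$ and $\xi=\nu\sigma/2$. With probability at least $1-e^{-M}$, we have $Z_\ell<1$ for all $\ell\ge\sigma M$. Since $|K_0|\le|K|$, this implies $|K\setminus K_0|<\sigma M$. Fix such a first batch. Each $W_u$ is then binomial with $t_2$ trials.

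Let $u\notin K$. A sample counted by $W_u$ contains both $u$ and a node of $K\setminus K_0$. Hence $\mathbf EW_u\le t_2\,\sigma M(r/n)^2=\sigma x\tau$, and

$$\Pr[W_u\ge e^{-x}\tau/2]\le\big(2\sigma xe^{x+1}\big)^{e^{-x}\tau/2}.$$

Since $\tau=\Omega(\ln n)$, this is at most $n^{-4}$ for a sufficiently small constant $\sigma$. The total probability of an unsound answer is at most $e^{-\Omega(t_1)}+e^{-M}+n^{-3}$. This is below $n^{-2}$ because $t_1,M=\Omega(n^\gamma)$.

Let $u\in K$. Every sample that contains $u$ and misses $K_0\setminus\{u\}$ is counted. As $|K_0|\le M$, Lemma 1 gives $\mathbf EW_u\ge(e^{-x}-o(1))\tau$. So $u$ is omitted with probability $e^{-\Omega(\tau)}=o(1)$. ∎

## 4 Hardness Results for OPSS

Fix $L_0\subseteq L$ with $|L_0|=k$. Let $L'=L\setminus L_0$ and $n'=n-k$. All our hardness results go through the following measure of how well a single random neighborhood can be recovered.

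**Definition 3 (Overlap).** Given $\mathcal D$, $t$ and $d$, let $K$ be a uniform $d$-subset of $L'$, independent of $\mathbf S$. Let $K'$ be uniform among the $d$-subsets of $L'$ with $y(K')=y(K)$. The *overlap* is $\eta=\mathbf E|K\cap K'|/d$.

### 4.1 Small Overlap Implies Hardness

**Lemma 8.** *Let $\mathcal D$ be any distribution on $2^L$. Let $1\le d<n-2k$ be an integer, let $1/k\le\epsilon\le1/2$, and put $\bar z=kd/(n-2k-d)$. Then*

$$\rho(\mathcal D,t)\le\alpha(\bar z)+5\epsilon+\frac1{\ln(n'/k)}\Big(1+\frac{2\eta\,n\ln n}{\epsilon^4dk}\Big).$$

*This holds already for graphs with $|R|=O((1+\bar z)\epsilon^{-2}k\ln n)$.*

*Proof.* Write $\alpha=\alpha(\bar z)$ and set

$$w=\bar z(1-\alpha),\qquad h=\lceil\epsilon k\rceil,\qquad J=\lceil\epsilon^{-2}k\ln n\rceil,\qquad a=\lceil wJ/k\rceil .$$

**The random graph.** Each node of $L_0$ has $a$ private right neighbors. Draw *planted nodes* $P=(p_1,\dots,p_h)$ independently and uniformly from $L'$. There are $J$ further right nodes, with neighborhoods $K_1,\dots,K_J$ chosen as follows.

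For each $j$, independently of everything else, draw a uniform index $i_j\in[h]$ and a uniform $d$-subset $B_j$ of $L'$. If $p_{i_j}\in B_j$, let $K_j=B_j$. Otherwise, obtain $K_j$ by replacing a uniformly random member of $B_j$ with $p_{i_j}$. By symmetry, given $P$ and $i_j$, the set $K_j$ is uniform among the $d$-subsets of $L'$ that contain $p_{i_j}$.

The graph has $m=J+ak$ right nodes, and $(1+w)J\le m\le(1+w)J+k$. The planted nodes together with $k-h$ nodes of $L_0$ show that, for every outcome,

$$\mathrm{OPT}\ge J+a(k-h)\ge(1-2\epsilon)m.\tag{3}$$

**The value of a solution.** Let $\Delta_1$ be the largest amount by which $|\{j:B_j\cap T'\ne\emptyset\}|$ exceeds its mean, over all $T'\subseteq L'$ with $|T'|\le k$. Let $\Delta_2$ be the largest amount by which $|\{j:i_j\in Q\}|$ exceeds its mean, over all $Q\subseteq[h]$. Each maximum is over at most $n^k$ binomials with $J$ trials. So (1) gives $\mathbf E\Delta_1,\mathbf E\Delta_2\le\epsilon J$.

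Consider any $T$ with $|T|\le k$. Let $|T\cap L'|=\lambda k$ and $\phi(P,T)=|\{i:p_i\in T\}|$. If $T$ meets $K_j$, then it meets $B_j$ or contains $p_{i_j}$. By Lemma 1, $B_j$ meets a fixed set of $\lambda k$ nodes with probability at most $1-e^{-\bar z\lambda}$. Therefore

$$f_G(T)\le J(1-e^{-\bar z\lambda})+ak(1-\lambda)+\frac Jh\phi(P,T)+\Delta_1+\Delta_2 .$$

The concave function $1-e^{-\bar z\lambda}$ has value $\alpha$ and slope $w$ at $\lambda=1-\alpha$. Thus

$$1-e^{-\bar z\lambda}+w(1-\lambda)\le\alpha(1+w).$$

We also have $ak\le wJ+k$ and $k\le\epsilon J$. So the output $T$ of any algorithm satisfies

$$\mathbf Ef_G(T)\le m\Big(\alpha+3\epsilon+\frac{\mathbf E\,\phi(P,T)}h\Big).\tag{4}$$

**The information in one right node.** Let $Y_j=y(K_j)$. Marginally, $K_1$ is a uniform $d$-subset of $L'$. Put $\pi(u)=\Pr[u\in K_1\mid\mathbf S,Y_1]$, so that $\sum_{u\in L'}\pi(u)=d$.

By Bayes' rule, conditioning a uniform $d$-set to contain $u$ multiplies the probability of the observed outcome vector by $\pi(u)n'/d$. Averaging over $i_1$, we get

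$$I(P;Y_1\mid\mathbf S)=\mathbf E\ln\Big(\frac1h\sum_{i=1}^h\frac{n'}d\,\pi(p_i)\Big).$$

Condition on $i_1$. For $i\ne i_1$, the node $p_i$ is uniform and independent of $(\mathbf S,Y_1)$, so $\mathbf E\,\pi(p_i)=d/n'$. Given $\mathbf S$ and $K_1$, the node $p_{i_1}$ is uniform in $K_1$, so

$$\mathbf E\,\pi(p_{i_1})=\frac1d\,\mathbf E\sum_{u\in K_1}\pi(u)=\eta.$$

Jensen's inequality now gives

$$I(P;Y_1\mid\mathbf S)\le\ln\Big(\frac{h-1}h+\frac{n'\eta}{dh}\Big)\le\frac{n\eta}{dh}.$$

**The information in all right nodes.** The outcomes at the private neighbors of $L_0$ are functions of $\mathbf S$, which is independent of $P$. Given $(\mathbf S,P)$, the vectors $Y_1,\dots,Y_J$ are i.i.d. By data processing and subadditivity of entropy,

$$I(P;T)\le I(P;Y_1,\dots,Y_J\mid\mathbf S)\le\frac{Jn\eta}{dh}.$$

Let $b=n'/k$. For any fixed feasible $T$, we have $\mathbf E\,b^{\phi(P,T)}\le(1+bk/n')^h=2^h$. Lemma 3 and $J/h^2\le2\ln n/(\epsilon^4k)$ give

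$$\frac{\mathbf E\,\phi(P,T)}h\le\frac1{\ln(n'/k)}\Big(1+\frac{2\eta\,n\ln n}{\epsilon^4dk}\Big).\tag{5}$$

If the algorithm has ratio $\rho_0\le1$ on every graph of the construction, then (3) gives $\mathbf Ef_G(T)\ge(\rho_0-2\epsilon)m$. Combining this with (4) and (5) proves the lemma. ∎

By Assumption 1, $\ln(n'/k)=\Omega(\ln n)$. Taking $\epsilon$ to be an arbitrarily small constant, we obtain the following for every constant $z_1>0$:

$$d=(z_1+o(1))\frac nk\ \text{ and }\ \eta=o(1)\quad\Longrightarrow\quad\rho(\mathcal D,t)\le\alpha(z_1)+o(1).\tag{6}$$

### 4.2 The Tight Hardness under $\mathcal D_r$

We need two bounds on the overlap. The first holds for every distribution. The second has the sharp constant.

**Lemma 9.** *Let $\mathcal D$ be arbitrary, let $d<n'$, and let $q=\Pr[S_1\cap K=\emptyset]$, with $K$ as in Definition 3. Then*

$$\eta\le\frac{tH(q)+d\ln2}{d\ln(n'/d)}.$$

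**Lemma 10.** *In the setting of Lemma 4, if $\beta<1$ and $d=\lfloor M\rfloor$, then $\eta=o(1)$.*

Both are proved in Section 4.2.1.

*Proof of Theorem 1(a).* We may assume $t=\lfloor t^*(z)\rfloor$ and, by passing to subsequences, $r/k\to c\in[\gamma,\infty]$. Fix $z_1>z$.

If $c<\infty$, let $x=cz_1$ and $d=\lfloor xn/r\rfloor=(z_1+o(1))n/k$. By (2), Lemma 10 applies with $\beta=\Psi(cz)/\Psi(cz_1)<1$. So $\eta=o(1)$.

If $c=\infty$, let $d=\lceil z_1n/k\rceil$. By Lemma 1, $q\le e^{-z_1r/k}\le1/2$ for large $n$. By (2),

$$tH(q)\le\frac{t^*(z)}{t^*(z_1)}\cdot\frac{z_1n}k\ln k\le e^{-(z_1-z)r/k}\,d\ln k=o(d\ln k).$$

Since $\ln(n'/d)=(1+o(1))\ln k$, Lemma 9 gives $\eta=o(1)$.

In both cases, (6) gives $\limsup\rho\le\alpha(z_1)$. Let $z_1\downarrow z$. ∎

#### 4.2.1 Proof of Lemmas 9 and 10

*Proof of Lemma 9.* The set $K'$ is generated from $(\mathbf S,y(K))$, and $\mathbf S$ is independent of $K$. Hence $I(K;K')\le I(K;y(K)\mid\mathbf S)\le tH(q)$. Let $b=n'/d$. For any fixed $d$-subset $F$ of $L'$,

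$$\mathbf E\,b^{|K\cap F|}=\sum_{C\subseteq F}(b-1)^{|C|}\Pr[C\subseteq K]\le\Big(1+(b-1)\frac d{n'}\Big)^d\le2^d.$$

Now apply Lemma 3. ∎

*Proof of Lemma 10.* Fix $\sigma\in(0,1)$ and put $\xi=(1-\beta)\sigma/3$. Given $\mathbf S$, partition the $d$-subsets of $L'$ into classes according to their outcome vectors. We show that the class of $K$ is large, and that few of its members are close to $K$.

Let $q=e^{-x}+o(1)$ be the probability that a sample misses a fixed $d$-set. Let $\mathcal Y$ be the set of vectors in $\{0,1\}^t$ whose fraction of zeros is within $(\ln k)^{-1/4}$ of $q$. By Hoeffding's bound, $y(K)\in\mathcal Y$ with probability $1-o(1)$. Using $\binom tj\le e^{tH(j/t)}$, we have

$$|\mathcal Y|\le e^{(\beta+o(1))\Lambda},\qquad\text{while}\qquad\binom{n'}d\ge(n'/d)^d=e^{(1+o(1))\Lambda}.$$

Call a class *small* if it has fewer than $e^{(1-\beta-\xi)\Lambda}$ members. For every $\mathbf S$, the small classes with outcome in $\mathcal Y$ together contain at most an $e^{-(\xi-o(1))\Lambda}$ fraction of all $d$-subsets. So with probability $1-o(1)$, the class of $K$ is not small.

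A member of this class that shares at least $\sigma d$ nodes with $K$ is counted by some $Z_\ell$ with $\ell\le(1-\sigma)M$. By Lemma 4, with probability $1-o(1)$ the number of such members is at most

$$(M+1)\,e^{((1-\beta)(1-\sigma)+\xi)\Lambda}=(M+1)\,e^{(1-\beta-2\xi)\Lambda}.$$

When both events hold, these members form at most an $(M+1)e^{-\xi\Lambda}=o(1)$ fraction of the class. Thus $\eta\le\sigma+o(1)$, and $\sigma$ was arbitrary. ∎

### 4.3 The Limits of Polynomially Many Samples

*Proof of Theorem 2.* From $z=\frac1{1-\alpha}\ln\frac1{1-\alpha}$ we get

$$1-\alpha(z)=(1+o(1))\frac{\ln z}z\qquad\text{as }z\to\infty.\tag{7}$$

For the algorithm, take $z=\frac\gamma2\ln n$ and $r=k$. Lemma 6 requires at most $n^{1-\gamma/2+o(1)}\le t$ samples. Lemma 5 and (7) then give $\rho\ge1-O(\log\log n/\log n)$.

For hardness, take $d=\lceil(b+1)\frac nk\ln n\rceil$. Let $\theta(\mathbf S)$ be the fraction of $d$-subsets of $L'$ that some sample misses. By Lemma 1, $\mathbf E\theta\le te^{-kd/n}\le1/n$. So with probability at least $1-3/n$, we have $\theta\le1/2$ and $K$ meets every sample.

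In that case, $K'$ is uniform on a family containing at least half of all $d$-subsets of $L'$. The conditional expectation of $|K\cap K'|$ is then at most $2d^2/n'$. Hence

$$\eta\le\frac3n+\frac{2d}{n'}=O\Big(\frac{\ln n}k\Big).$$

Apply Lemma 8 with $\epsilon=1/\ln n$. Here $\bar z=(b+1+o(1))\ln n$, the error terms total $O(1/\ln n)$, and $|R|=O(k\ln^4n)\le n$. By (7),

$$\rho(\mathcal D_k,t)\le1-(1-o(1))\frac{\ln\ln n}{(b+1)\ln n}.\qquad∎$$

*Proof of Theorem 3.* By (2) and Lemma 2, $t^*(z)=\Theta(\frac nre^{zr/k}\ln k)$ for every constant $z>0$. If $r=O(k\log n)$, this is polynomial in $n$ for every $z$, and Theorem 1(b) applies. If $r=\omega(k\log n)$, it is superpolynomial for every $z$, and Theorem 1(a) gives $\rho=o(1)$.

For the last claim, $t^*(z)=n^{1-\kappa+cz+o(1)}$. Apply Theorem 1(a) for $z>(b+\kappa-1)/c$ and Theorem 1(b) for $z<(b+\kappa-1)/c$, and use the continuity of $\alpha$. ∎

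### 4.4 Arbitrary Distributions

*Proof of Theorem 4.* Fix a constant $z_1>0$ and let $d=\lceil z_1n/k\rceil$. Since $H\le\ln2$ and $t=o(d\ln k)$, Lemma 9 gives $\eta=o(1)$. By (6), $\limsup\rho\le\alpha(z_1)$. Let $z_1\downarrow0$. ∎

## 5 Future Work

The decoder of Lemma 7 uses exhaustive search. Lemma 6 gives an efficient decoder within a constant factor of the threshold when $r=\Theta(k)$, but we do not know whether the exact constant can be reached with efficient decoding. Our theorems also leave open the ranges $k=n^{o(1)}$, $k=n^{1-o(1)}$ and $r=o(k)$. Finally, Theorem 4 shows that uniform samples are optimal up to a constant factor for each fixed ratio. The best constant over all sample distributions remains to be found.

## References

- M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. *Foundations and Trends in Communications and Information Theory*, 2019. arXiv:1902.06002.
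- E. Balkanski, A. Rubinstein and Y. Singer. The limitations of optimization from samples. *STOC*, 2017. arXiv:1512.06238.
- W. Chen, X. Sun, J. Zhang and Z. Zhang. Optimization from structured samples for coverage functions. *ICML*, 2020. arXiv:2007.02738.
- A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. *COLT*, 2022. arXiv:2206.07640.
- D. McMorrow and J. Scarlett. Optimal non-adaptive group testing with one-sided error guarantees. arXiv:2506.10374, 2025.
- J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. *COLT*, 2021. arXiv:2102.12422.
- J. Scarlett and V. Cevher. Phase transitions in group testing. *SODA*, 2016.
- L. V. Truong, M. Aldridge and J. Scarlett. On the all-or-nothing behavior of Bernoulli group testing. *IEEE Journal on Selected Areas in Information Theory*, 2020. arXiv:2001.10137.
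- Z. Zhang, W. Chen, X. Sun and J. Zhang. Network inference and influence maximization from samples. arXiv:2106.03403, 2021.
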